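\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\Hyp}{\mathcal H}
\newcommand{\EX}{\mathrm{EX}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\score}{\operatorname{sc}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Learning Model Agnostic Explanations\\ at the Optimal Rate via Pairs of Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model-agnostic explanation accounts for a black-box prediction by naming at most $k$ of the $d$ input features.
Koriche, Lagniez, Mengel and Tran related the expected precision error of such explanations to the loss of the best if-then rule,
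up to an additive term $\varepsilon$, using a number of examples that grows as $1/\varepsilon^2$.
In this paper, that dependence is reduced to $1/\varepsilon$, with no assumption on the binary classifier or on the distribution.
We first show that their inequality needs a correction: if the best rule has loss $L^*$, the smallest error that can be guaranteed is $2L^*(1-L^*)$.
We then come within $\varepsilon$ of this value, with confidence $1-\delta$, from $\mathcal O((k\ln(2d/k)+\ln(1/\delta))/\varepsilon)$ examples,
and we prove a matching lower bound.
The method learns two rules by constraint optimization and lets the prediction to be explained choose between them.
It extends to decision trees and to global feature sets.
\end{abstract}

\section{Introduction}

A person who is refused a loan by an automated system may ask which entries of the application led to the refusal.
When the system can only be observed through its inputs and outputs, the answer must be \emph{model agnostic}.
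A well-studied form of answer is a set $S$ of features whose values in the instance $\vec x$ make the prediction $f(\vec x)$ likely \cite{Anchors,WMHK}.

Two qualities are expected of such a set. It should be \emph{concise}, containing at most $k$ features.
It should also be \emph{precise}: a random instance that shares these feature values with $\vec x$ should seldom receive another label.
The probability that it does is the precision error $\epsilon_{f,\vec x}(S)$.
Since this error depends on an unknown model and an unknown distribution $\D$, good explanations have to be learned from labeled examples.

Koriche et al.\ \cite{KLMT} proposed to learn them by fitting if-then rules with a constraint solver.
Let $\mathcal R_{f,\vec x,k}$ be the class of rules with at most $k$ literals whose body holds on $\vec x$ and whose head is $f(\vec x)$,
and let $L_f$ be the zero-one loss. Their main theorem states that
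$\mathcal O((k\ln d+\ln(1/\delta))/\varepsilon^2)$ examples yield, with probability $1-\delta$, explanations satisfying
\begin{equation}\label{eq.source}
\E_{\vec x\sim\D}[\epsilon_{f,\vec x}(S)]\le \min_{r\in\mathcal R_{f,\vec x,k}}L_f(r)+\varepsilon .
\end{equation}
The factor $1/\varepsilon^2$ is the usual price of agnostic classification.
An explainer, however, is told the label of the instance it must handle.
The question of this study is whether that information lowers the price.

\subsection{Contributions}

Let $L^*$ be the least loss of any rule with at most $k$ literals; it never exceeds the minimum in \eqref{eq.source}.
We begin by showing that \eqref{eq.source} is unattainable as written, even under the uniform distribution,
and that no method can guarantee an error below $2L^*(1-L^*)$ (Proposition~\ref{prop.counter}).
Reaching this corrected benchmark with the number of examples used in \cite{KLMT} is routine.

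Our main result (Theorem~\ref{thm.main}) is a deterministic explainer that achieves
\[
\E_{\vec x\sim\D}[\epsilon_{f,\vec x}(S)]\le 2L^*(1-L^*)+\varepsilon
\quad\text{from}\quad
\mathcal O\Bigl(\frac{k\ln(2d/k)+\ln(1/\delta)}{\varepsilon}\Bigr)
\]
examples. This number is optimal in all four parameters when $d\ge 2k$ (Theorem~\ref{thm.lower}).
It is needed even if $f$ is itself a rule, so an arbitrary black box costs no more than a realizable one.
With one coin toss per explanation, the same rate holds against the exact precision error of the best rule, decision tree or feature set,
with the complexity of that class in the numerator (Theorem~\ref{thm.random}).

Two further results delimit this rate.
Explainers that follow a single rule or tree can require $\Omega(1/\varepsilon^2)$ examples (Proposition~\ref{prop.single}).
Competing with the best explanation of each instance requires $\Theta(d^k/\varepsilon^2)$ examples for fixed $k$ (Proposition~\ref{prop.pointwise}).

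\subsection{Related Work}

\subsubsection{Guarantees for Model-Agnostic Explanations.}

The \textsc{Anchors} method \cite{Anchors} searches for precise rules heuristically.
Blanc et al.\ \cite{BLT} obtain guarantees under the uniform distribution by reading explanations off the paths of a surrogate decision tree, a device that we borrow.
Their argument bounds the expected precision error of a fixed tree by twice its loss.
Dasgupta et al.\ \cite{DFM} observe that this error equals the Gini impurity of the tree. Our Lemma~\ref{lem.score} restates their identity.

Two recent studies continue the line of \cite{KLMT}.
Koriche, Lagniez and Tran \cite{KLT} bound the error of sparse linear explanations at a fixed instance,
for a particular family of distributions and up to a factor exponential in $k$.
Koriche and Bounia \cite{KB} find a near-optimal global set of $k$ features in fixed-parameter time, under product distributions and with membership queries.
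Theorem~\ref{thm.random} meets their benchmark on Boolean features under every distribution, from a number of random examples logarithmic in $d$ and linear in $1/\varepsilon$.
It does not subsume their result, since it uses two feature sets and has no comparable running time.

\subsubsection{Fast Rates by Aggregation.}

For the square loss, combining several predictors gives an excess risk of order $1/m$ from $m$ examples, which selecting one predictor cannot do \cite{Audibert,LM}.
Midpoints of two predictors already suffice \cite{Mendelson}.
The work closest to ours in technique is that of Bousquet and Zhivotovskiy \cite{BZ}.
They take two nearly optimal classifiers and abstain where these disagree.
If abstaining costs $1/2-p$, the excess risk is of order $1/(pm)$, up to complexity and logarithmic factors.

The idea of profiting from two distant near-minimizers comes from these papers.
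In our setting, explanations cannot be averaged, there is no abstention, and no margin $p$ is given.
What we add is that the known label $f(\vec x)$ supplies the required gain, and that this gain can be collected
although the precision of each explanation is only known approximately.

\section{Preliminaries}

Fix integers $1\le k\le d$, a black-box model $f:\{0,1\}^d\to\{0,1\}$ and a distribution $\D$ over $\{0,1\}^d$.
Each call to the oracle $\EX(f,\D)$ returns an independent example $(\vec z,f(\vec z))$ with $\vec z\sim\D$.
For $S\subseteq[d]=\{1,\dots,d\}$ and $\vec x$ in the support of $\D$, the \emph{precision error} of $S$ is
\[
\epsilon_{f,\vec x}(S)=\Prob_{\vec z\sim\D}[f(\vec z)\ne f(\vec x)\mid \vec z_S=\vec x_S],
\]
where $\vec x_S$ is the restriction of $\vec x$ to $S$.
A \emph{$k$-explainer} $A$ maps each pair $(\vec x,f(\vec x))$ to a set of at most $k$ features. Its \emph{error} and its \emph{score} are
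\[
\err(A)=\E_{\vec x\sim\D}\bigl[\epsilon_{f,\vec x}(A(\vec x,f(\vec x)))\bigr],
\qquad \score(A)=1-2\err(A).
\]
If $A$ is randomized, the expectation also covers its coins. As in \cite{KLMT}, the aim is to obtain a small error from few calls to $\EX(f,\D)$.

It is convenient to encode labels by signs, so we put $y=2f-1$.
A \emph{$k$-rule} has a body, which is a possibly empty conjunction of at most $k$ literals on distinct variables, and a head in $\{-1,1\}$.
It predicts the head where the body holds, and the opposite sign elsewhere.
The loss of $r:\{0,1\}^d\to\{-1,1\}$ is $L_f(r)=\Prob[r\ne y]$.

For a real function $g$, we write $\E g$ for its mean under $\D$ and $\norm g=(\E g^2)^{1/2}$.
The corresponding quantities on a sample of size $m$ are $\hat\E g$ and $\norm g_m$.
The indicator of a set $W$ is $1_W$, and $u_+=\max(u,0)$. All constants hidden in $\mathcal O$ and $\Omega$ are absolute.

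\section{The Framework}

We proceed in three steps. First, each rule is turned into an explainer whose error can be computed exactly.
Next, a pair of rules is selected by an objective that rewards both accuracy and disagreement.
Finally, we show that what is lost by missing the best rule is recovered on the instances where the two rules disagree.

\subsection{From Rules to Explainers}

A \emph{$k$-partition} divides $\{0,1\}^d$ into subcubes, called \emph{cells}, each of which fixes at most $k$ features.
A \emph{surrogate} is a function $r:\{0,1\}^d\to\{-1,1\}$ together with a $k$-partition $P_r$ on whose cells $r$ is constant.
A $k$-rule with body $\ell_1\wedge\dots\wedge\ell_j$ is a surrogate whose cells are
\[
\neg\ell_1,\quad \ell_1\wedge\neg\ell_2,\quad\dots,\quad
\ell_1\wedge\dots\wedge\ell_{j-1}\wedge\neg\ell_j,\quad \ell_1\wedge\dots\wedge\ell_j ,
\]
the literals being ordered by variable index.

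An \emph{$(N,s)$-class} $\Hyp$ is a nonempty set of at most $N$ surrogates, each with at most $s$ cells, that is closed under $r\mapsto-r$. Three examples are of interest.
\begin{itemize}
\item The $k$-rules, with $s=k+1$ and $N=2(2ed/k)^k$.
\item The decision trees of depth at most $k$ with at most $s$ leaves, with $N=(d+3)^{2s}$, as seen by listing the nodes in preorder.
\item The functions of $k$ features, partitioned by the values of these features, with $s=2^k$ and $N=2^{2^k}(ed/k)^k$.
\end{itemize}

Let $A_r$ be the explainer that returns the features fixed by the cell of $P_r$ containing $\vec x$.
Let $h_r(\vec x)$ be the conditional mean of $y$ on that cell, or $0$ if the cell has no mass. Put
\[
c_r=\E[yr]=1-2L_f(r),\qquad B_r=\norm{h_r-c_r r}.
\]
Informally, $B_r$ measures how much the reliability of $r$ varies from cell to cell.

\begin{lemma}\label{lem.score}
The explanation given by $A_r$ at $\vec x$ has precision error $(1-y(\vec x)h_r(\vec x))/2$. Moreover,
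\[
\score(A_r)=\norm{h_r}^2=c_r^2+B_r^2,
\qquad\text{so that}\qquad \err(A_r)\le 2L_f(r)(1-L_f(r)).
\]
\end{lemma}

\begin{proof}
The indicator of $f(\vec z)\ne f(\vec x)$ is $(1-y(\vec x)y(\vec z))/2$. Averaging over $\vec z$ in the cell gives the first claim.
Since $h_r$ and $r$ are constant on cells, we have $\score(A_r)=\E[yh_r]=\norm{h_r}^2$ and $\E[h_r r]=c_r$.
As $\norm r=1$, it follows that $B_r^2=\norm{h_r}^2-c_r^2$. Finally, $(1-c_r^2)/2=2L_f(r)(1-L_f(r))$.
\end{proof}

The next result shows that no other way of producing explanations gives a better function of the loss.

\begin{proposition}\label{prop.counter}
For all $k\ge1$ and $p\in[0,1/2]$, there are $f$ and $\D$ on $k+1$ features such that the best $k$-rule has loss $p$,
every $k$-explainer has error $2p(1-p)$, and every $\vec x$ satisfies
\[
\min_{r\in\mathcal R_{f,\vec x,k}}L_f(r)\le p+2^{-k}(1-2p).
\]
\end{proposition}

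\begin{proof}
Let $f$ be the parity of all features. To sample from $\D$, choose the label $1$ with probability $p$ and $0$ otherwise, and then a uniform instance with that label.
Any $k$ features are then uniformly distributed and jointly independent of the label.
Hence every explanation has precision error $p$ when $f(\vec x)=0$ and $1-p$ when $f(\vec x)=1$, which averages to $2p(1-p)$.

By the same independence, a $k$-rule predicting the positive label with probability $u$ has loss $p+u(1-2p)$. The least loss is therefore $p$.
If $f(\vec x)=0$, the rule of $\mathcal R_{f,\vec x,k}$ with empty body has $u=0$.
If $f(\vec x)=1$, any rule of this class with $k$ literals has $u=2^{-k}$.
\end{proof}

For $k=3$ and $p=1/4$, inequality \eqref{eq.source} would give $3/8\le 5/16+\varepsilon$, which fails for $\varepsilon<1/16$.
The same computation applies to $f=(z_1\oplus\dots\oplus z_4)\wedge(z_5\oplus\dots\oplus z_8)$ under the uniform distribution.
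Letting $p\to0$ with $2^{-k}=o(p)$ shows that no factor below $2$ in front of the minimum repairs \eqref{eq.source}.
The difficulty lies in the last step of \cite[Lemma~1]{KLMT}, which averages over $\vec x$ as if $S$ and $r$ did not depend on $\vec x$.

\subsection{Learning Pairs of Rules via Constraint Optimization}

Fix an $(N,s)$-class $\Hyp$ and $\delta\in(0,1)$. We draw $m\ge t$ examples, where
\[
t=\ln(16N^22^s/\delta),\qquad\text{and we put}\qquad \beta=\sqrt{t/m}\le1 .
\]
Minimizing the empirical loss and applying Lemma~\ref{lem.score} would leave an excess error of order $\beta$. Our target is $\beta^2$.

We use three standard deviation bounds. For a fixed function $Z$, each of them fails with probability at most $e^{-t}$:
\begin{align}
\E Z\le 2\hat\E Z+2\beta^2,\qquad \hat\E Z&\le2\E Z+\beta^2 &&\text{if } 0\le Z\le1,\label{eq.chernoff}\\
\E Z-\hat\E Z&\le \tfrac32\beta\norm Z+3\beta^2 &&\text{if } |Z|\le4.\label{eq.bernstein}
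\end{align}
The bounds \eqref{eq.chernoff} follow from Markov's inequality, since $\E e^{-Z}\le e^{-\E Z/2}$ and $\E e^{Z}\le e^{2\E Z}$.
The bound \eqref{eq.bernstein} follows from Bernstein's inequality \cite[Section~2.8]{BLM}, which gives the deviation $\sqrt2\beta\norm Z+8\beta^2/3$.

Let $\hat c_r=\hat\E[yr]$, and let $\hat h_r(\vec x)$ be the empirical mean of $y$ on the cell of $\vec x$, or $0$ if that cell contains no example.

\begin{lemma}\label{lem.conc}
With probability at least $1-\delta/2$, the following hold for all $r,r'\in\Hyp$.
\begin{enumerate}
\item[(a)] We have $\norm g\le2\norm g_m+3\beta$ and $\norm g_m\le2\norm g+3\beta$ whenever $g=r-r'$,
or $g$ is the indicator of $\{r\ne y=r'\}$, or $g$ is constant on the cells of $P_r$ with $|g|\le2$.
\item[(b)] We have $|\hat c_r-c_r|\le2\beta$ and $\norm{\hat h_r-h_r}_m\le2\beta$.
\item[(c)] We have $c_{r'}-c_r\le \hat c_{r'}-\hat c_r+3\beta\norm{r-r'}_m+8\beta^2$.
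\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply \eqref{eq.chernoff} to the indicators of the sets $\{r\ne r'\}$, of the sets $\{r\ne y=r'\}$, and of all unions of cells of each $P_r$.
There are at most $2N^2+N2^s\le 2N^22^s$ such sets.
For each admissible $g$ and each $u\in[0,1]$, the set $\{g^2/4>u\}$ is one of them.
Integrating over $u$ gives $\norm g^2\le2\norm g_m^2+8\beta^2$ and $\norm g_m^2\le2\norm g^2+4\beta^2$. Now take square roots.

The first bound in (b) fails for a given $r$ with probability at most $2e^{-2t}$, by Hoeffding's inequality.
For the second, condition on the cell of $P_r$ into which each example falls.
If the cell $C$ receives $n_C$ examples, let $\xi_C$ be the value of $\sqrt{n_C}(\hat h_r-h_r)$ on $C$.
The $\xi_C$ are independent, and $\E e^{\lambda\xi_C}\le e^{\lambda^2/2}$ for all real $\lambda$ by Hoeffding's lemma.
With an independent standard Gaussian $G$, we get
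\[
\E e^{\xi_C^2/4}=\E e^{G\xi_C/\sqrt2}\le\E e^{G^2/4}=\sqrt2 .
\]
Thus $m\norm{\hat h_r-h_r}_m^2=\sum_C\xi_C^2$ exceeds $4t$ with probability at most $2^{s/2}e^{-t}$.

For (c), apply \eqref{eq.bernstein} to $Z=y(r'-r)$ and bound $\norm Z=\norm{r-r'}$ using (a).
The failure probabilities sum to at most $7N^22^se^{-t}\le\delta/2$.
\end{proof}

By (c), the loss of the best surrogate is hard to compare only with that of distant surrogates.
The next lemma finds a pair whose suboptimality is controlled by the distance between its own two members.

\begin{lemma}\label{lem.pair}
Let $U,\hat U:\Hyp\to\mathbb R$, let $\rho:\Hyp^2\to\mathbb R$ be symmetric, and suppose that
\[
U(r')-U(r)\le\hat U(r')-\hat U(r)+\rho(r,r')+\gamma\qquad\text{for all } r,r'\in\Hyp.
\]
If $(r_1,r_2)$ maximizes $\hat U(r_1)+\hat U(r_2)+\rho(r_1,r_2)$ over $\Hyp^2$, then
\[
2\max_{r\in\Hyp}U(r)-U(r_1)-U(r_2)\le2\rho(r_1,r_2)+2\gamma .
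\]
\end{lemma}

\begin{proof}
Let $r^*$ maximize $U$. Comparing $(r_1,r_2)$ with $(r^*,r_2)$ and with $(r_1,r^*)$ gives
\begin{align*}
\hat U(r^*)-\hat U(r_1)+\rho(r_2,r^*)&\le\rho(r_1,r_2),\\
\hat U(r^*)-\hat U(r_2)+\rho(r_1,r^*)&\le\rho(r_1,r_2).
\end{align*}
By the hypothesis, the left-hand sides sum to at least $2U(r^*)-U(r_1)-U(r_2)-2\gamma$.
\end{proof}

We can now describe the learner. A subscript $i\in\{1,2\}$ stands for $r_i$.
\begin{enumerate}
\item Find $(r_1,r_2)\in\Hyp^2$ maximizing $\hat c_1+\hat c_2+3\beta\norm{r_1-r_2}_m$.
\item Compute $\hat B_i=\norm{\hat h_i-\hat c_ir_i}_m$, and order the pair so that $\hat B_1\ge\hat B_2$.
\item With $W=\{r_1\ne y=r_2\}$, compute
\[
M=2\hat B_1+11\beta\qquad\text{and}\qquad\hat\Gamma=(\hat c_1+\hat c_2)_+\norm{1_W}_m .
\]
\item If $\hat\Gamma<9M$, return $A_{r_1}$. Otherwise, return the explainer that follows $A_{r_2}$ on $W$ and $A_{r_1}$ elsewhere.
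\end{enumerate}
Membership of $\vec x$ in $W$ can be decided from $(\vec x,f(\vec x))$, so the output is a $k$-explainer in both cases.

Only the first step involves a search. If $E_i$ counts the mistakes of $r_i$ on the sample, and $K$ counts the examples on which $r_1$ and $r_2$ disagree, this step minimizes
\[
E_1+E_2-3\sqrt{tK}.
\]
For rules, this is a constraint optimization problem of the kind used in \cite{KLMT}.
Each rule has variables for its head and its literals, a cardinality constraint, and one channeling constraint per example.
The square root is a table over $K\in\{0,\dots,m\}$.
The problem is solved once, after which any instance is explained in $\mathcal O(k)$ time.

\subsection{From Pairs to Explanations}

The test in the last step separates two situations.
When $B_1$ and $B_2$ are small, a cell in which the surrogate agrees with $f(\vec x)$ tends to be more precise than one in which it disagrees, so switching on $W$ is profitable.
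When one of them is large, Lemma~\ref{lem.score} shows that the corresponding surrogate explains better than its loss suggests.
In each situation, a quadratic gain absorbs a linear estimation error.

\begin{theorem}\label{thm.main}
Let $\Hyp$ be an $(N,s)$-class and let $\varepsilon,\delta\in(0,1)$.
For every $f$ and $\D$, the learner above, using $\mathcal O((s+\ln N+\ln(1/\delta))/\varepsilon)$ calls to $\EX(f,\D)$,
returns a deterministic $k$-explainer $A$ such that, with probability at least $1-\delta$,
\[
\err(A)\le2L^*(1-L^*)+\varepsilon,\qquad\text{where } L^*=\min_{r\in\Hyp}L_f(r).
\]
For the class of $k$-rules, the number of calls is
\[
\mathcal O\Bigl(\frac{k\ln(2d/k)+\ln(1/\delta)}{\varepsilon}\Bigr).
\]
\end{theorem}

\begin{proof}
Assume the event of Lemma~\ref{lem.conc}. Let $c_*=1-2L^*$, which is nonnegative because $\Hyp$ is closed under negation.
We prove that $c_*^2-\score(A)\le\mathcal O(\beta^2)$.
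Since $(1-c_*^2)/2=2L^*(1-L^*)$ and $\beta^2=t/m$, the theorem follows by taking $m$ to be a large constant times $t/\varepsilon$. Put
\[
\Delta=2c_*-c_1-c_2,\quad D=\norm{r_1-r_2},\quad w=\Prob[W],\quad \Gamma=(c_1+c_2)_+\sqrt w .
\]

\emph{The score of $A_{r_1}$.}
Lemma~\ref{lem.pair}, together with parts (c) and (a) of Lemma~\ref{lem.conc}, gives
\[
\Delta\le6\beta\norm{r_1-r_2}_m+16\beta^2\le12\beta D+34\beta^2 .
\]
Let $w'=\Prob[r_2\ne y=r_1]$. Then $D^2=4(w+w')$ and $2(w'-w)=c_1-c_2\le\Delta$.
Hence $D^2\le8w+2\Delta$, and so $D\le3\sqrt w+\sqrt{2\Delta}$.
Using $12\beta\sqrt{2\Delta}\le\Delta/2+144\beta^2$, we obtain
\[
\Delta\le72\beta\sqrt w+356\beta^2 .
\]
In particular, $\Delta=\mathcal O(\beta)$. As $0\le c_*-c_1\le\Delta$, we also have
\[
c_*^2-c_1^2\le2c_*\Delta=(c_1+c_2)\Delta+\Delta^2\le72\beta\Gamma+\mathcal O(\beta^2).
\]
Lemma~\ref{lem.score} now yields
\begin{equation}\label{eq.base}
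c_*^2-\score(A_{r_1})\le72\beta\Gamma-B_1^2+\mathcal O(\beta^2).
\end{equation}

\emph{The accuracy of the test.}
By Lemma~\ref{lem.conc}(b), $\hat B_i$ differs from $\norm{h_i-c_ir_i}_m$ by at most $4\beta$.
Part (a), applied to $h_i-c_ir_i$, then gives $B_i\le2\hat B_i+11\beta$ and $\hat B_i\le2B_i+7\beta$. Since $\hat B_2\le\hat B_1$,
\begin{equation}\label{eq.M}
\max(B_1,B_2)\le M\le4B_1+25\beta .
\end{equation}
Likewise, part (b) and part (a) applied to $1_W$ give
\[
\Gamma\le(\hat c_1+\hat c_2)_+\bigl(2\norm{1_W}_m+3\beta\bigr)+4\beta\le2\hat\Gamma+10\beta .
\]
The same argument holds with true and empirical quantities exchanged. Since $M\ge10\beta$,
\begin{equation}\label{eq.Gamma}
\Gamma\le2\hat\Gamma+M\qquad\text{and}\qquad\hat\Gamma\le2\Gamma+M .
\end{equation}

\emph{The case $\hat\Gamma<9M$.}
Here $A=A_{r_1}$. By \eqref{eq.Gamma} and \eqref{eq.M}, we have $\Gamma\le19M\le76B_1+475\beta$.
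The right-hand side of \eqref{eq.base} is thus at most $\mathcal O(\beta B_1)-B_1^2+\mathcal O(\beta^2)$.
This is at most $\mathcal O(\beta^2)$ whatever the value of $B_1$.

\emph{The case $\hat\Gamma\ge9M$.}
By \eqref{eq.Gamma}, we have $\Gamma\ge4M>0$, and in particular $c_1+c_2>0$.
On $W$, we have $y(c_2r_2-c_1r_1)=c_1+c_2$.
Using Lemma~\ref{lem.score}, the Cauchy--Schwarz inequality, \eqref{eq.M}, and finally $\Gamma\le2\sqrt w$, we get
\begin{align*}
\score(A)-\score(A_{r_1})=\E[y(h_2-h_1)1_W]
&\ge(c_1+c_2)w-(B_1+B_2)\sqrt w\\
&\ge(\Gamma-2M)\sqrt w\;\ge\;\tfrac12\Gamma\sqrt w\;\ge\;\tfrac14\Gamma^2 .
\end{align*}
With \eqref{eq.base}, this gives $c_*^2-\score(A)\le72\beta\Gamma-\Gamma^2/4+\mathcal O(\beta^2)\le\mathcal O(\beta^2)$.
\end{proof}

\paragraph{Note.}
For $k$-rules, the benchmark $2L^*(1-L^*)$ is at most twice the minimum in \eqref{eq.source}, for every $\vec x$. It can also be far smaller.
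Let $f$ be the conjunction of $d=k$ features, and give mass $1/2$ to the all-ones instance and mass $1/(2k)$ to each of its neighbors. Then $L^*=0$.
Yet, for a neighbor $\vec x$, each rule of $\mathcal R_{f,\vec x,k}$ misclassifies either the all-ones instance or all the other neighbors, so its loss is at least $(k-1)/(2k)$.

\medskip
If the explainer may toss a coin, the benchmark can be lowered to the exact error of the best $A_r$.

\begin{theorem}\label{thm.random}
Let $\Hyp$ be an $(N,s)$-class and let $\varepsilon,\delta\in(0,1)$.
There is a learner that, for every $f$ and $\D$, uses $\mathcal O((s+\ln N+\ln(1/\delta))/\varepsilon)$ calls to $\EX(f,\D)$
and returns a randomized $k$-explainer $A$ such that, with probability at least $1-\delta$,
\[
\err(A)\le\min_{r\in\Hyp}\err(A_r)+\varepsilon .
\]
\end{theorem}

\begin{proof}
Draw two independent samples of size $m$. Compute $q_r=\hat h_r$ on the first, and assume the event of Lemma~\ref{lem.conc} for it.
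Parts (a) and (b) give $\norm{q_r-h_r}\le7\beta$ for all $r$. Since $q_r$ is constant on cells, the quantity $U(r)=1-\norm{y-q_r}^2$ satisfies
\begin{equation}\label{eq.U}
\score(A_r)-49\beta^2\le U(r)=\norm{h_r}^2-\norm{q_r-h_r}^2\le\score(A_r).
\end{equation}

From now on, the functions $q_r$ are fixed and empirical quantities refer to the second sample. Let $\hat U(r)=1-\norm{y-q_r}_m^2$.
For each pair $r,r'$, apply \eqref{eq.chernoff} to $(q_r-q_{r'})^2/4$, and apply \eqref{eq.bernstein} to $Z=(y-q_r)^2-(y-q_{r'})^2$.
Note that $|Z|\le4$ and $|Z|\le4|q_r-q_{r'}|$.
Except with probability $3N^2e^{-t}\le\delta/2$, every $g=q_r-q_{r'}$ then satisfies both inequalities of Lemma~\ref{lem.conc}(a), and
\[
U(r')-U(r)\le\hat U(r')-\hat U(r)+12\beta\norm{q_r-q_{r'}}_m+21\beta^2 .
\]
Select $(r_1,r_2)$ as in Lemma~\ref{lem.pair}, with $\rho(r,r')=12\beta\norm{q_r-q_{r'}}_m$. Writing $D=\norm{q_1-q_2}$, we obtain
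\begin{equation}\label{eq.avg}
\tfrac12\bigl(U(r_1)+U(r_2)\bigr)\ge\max_rU(r)-24\beta D-57\beta^2 .
\end{equation}

On input $(\vec x,f(\vec x))$, let $A$ follow $A_{r_1}$ with probability
$\frac12+\frac14y(\vec x)(q_1(\vec x)-q_2(\vec x))$, which lies in $[0,1]$, and follow $A_{r_2}$ otherwise.
Using Lemma~\ref{lem.score} and $y^2=1$, and then \eqref{eq.U}, \eqref{eq.avg} and the Cauchy--Schwarz inequality, we find
\begin{align*}
\score(A)&=\tfrac12\bigl(\score(A_{r_1})+\score(A_{r_2})\bigr)+\tfrac14\E[(q_1-q_2)(h_1-h_2)]\\
&\ge\max_r\score(A_r)-106\beta^2-24\beta D+\tfrac14(D^2-14\beta D).
\end{align*}
Since $D^2/4-28\beta D\ge-784\beta^2$, it follows that $\err(A)\le\min_r\err(A_r)+445\beta^2$. It remains to take $m=\lceil445t/\varepsilon\rceil$.
\end{proof}

For instance, $\mathcal O((s\ln(2d)+\ln(1/\delta))/\varepsilon)$ examples suffice to compete with the path explanations of every tree of depth $k$ with $s$ leaves.
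Similarly, $\mathcal O((2^k+k\ln(2d/k)+\ln(1/\delta))/\varepsilon)$ examples suffice to compete with every fixed set of $k$ features.

\section{Lower Bounds}

We now examine whether the number of examples, the use of two rules, or the benchmark can be improved.
The learners in this section may be randomized and computationally unbounded.

\subsection{The Number of Examples}

Lower bounds for classification do not apply directly, because an explainer receives the label and need not predict it.
We therefore use a distribution under which explaining one frequent instance requires finding most of the relevant features.

\begin{theorem}\label{thm.lower}
Let $d\ge2k$, $\varepsilon\le1/160$ and $\delta\le1/4$. There is a distribution $\D$ with the following property.
Suppose that, for every conjunction $f$ of $k$ features, a learner uses $m$ examples and returns, with probability at least $1-\delta$,
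a possibly randomized $k$-explainer of error at most $\varepsilon$. Then
\[
m=\Omega\Bigl(\frac{k\ln(2d/k)+\ln(1/\delta)}{\varepsilon}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $\eta=80\varepsilon\le1/2$. With probability $1-\eta$, the distribution $\D$ outputs the all-ones instance $\vec 1$.
Otherwise it makes a \emph{rare draw}, in which each feature is $0$ independently with probability $1/(2k)$.
Form $k$ disjoint blocks of $b=\lfloor d/k\rfloor\ge2$ features.
Let $T$ contain one feature of each block, and let $f$ be the conjunction of the features in $T$.

Let $|S|\le k$ and $j=|T\setminus S|$. Since $(1-\frac1{2k})^k\ge\frac12$,
\[
\epsilon_{f,\vec1}(S)\ge\Prob[f(\vec z)=0,\ \vec z_S=\vec1_S]
\ge\frac\eta2\Bigl(1-\bigl(1-\tfrac1{2k}\bigr)^j\Bigr)\ge\frac{\eta j}{8k}.
\]
Given an explainer, let $a_i$ be the probability that its answer on $(\vec1,1)$ contains $i$, so that $\sum_ia_i\le k$.
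As $\vec1$ has mass at least $1/2$, an error of at most $\varepsilon$ forces $\E j\le k/5$, that is,
\begin{equation}\label{eq.overlap}
\sum_{i\in T}a_i\ge4k/5 .
\end{equation}

With probability $(1-\eta)^m\ge e^{-2\eta m}$, there is no rare draw, and the output does not depend on $T$.
No explainer satisfies \eqref{eq.overlap} for two disjoint sets $T$. Hence $2\delta\ge e^{-2\eta m}$, which implies
\begin{equation}\label{eq.delta}
\eta m\ge\tfrac14\ln(1/\delta)\ge\ln(4/3).
\end{equation}

Now choose $T$ uniformly. For a fixed explainer, the bound $b^{a_i}\le1+(b-1)a_i$ and the inequality of arithmetic and geometric means give
\[
\E_T\,b^{\sum_{i\in T}a_i}\le\prod_{\text{blocks }J}\Bigl(1+\frac{b-1}b\sum_{i\in J}a_i\Bigr)\le(2-1/b)^k\le b^{3k/5}.
\]
By Markov's inequality, this explainer satisfies \eqref{eq.overlap} for at most a fraction $b^{-k/5}$ of the sets $T$.
Fix the learner's coins and the unlabeled sample. If there are $n$ rare draws, at most $2^n$ labelings, and hence at most $2^n$ outputs, are possible. Therefore
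\[
3/4\le\E[2^n]\,b^{-k/5}=(1+\eta)^mb^{-k/5}\le e^{\eta m}b^{-k/5}.
\]
Together with \eqref{eq.delta}, this gives $2\eta m\ge(k/5)\ln b$. Since $\ln b=\Omega(\ln(2d/k))$, the result follows.
\end{proof}

\subsection{The Explainer and the Benchmark}

We use the Bretagnolle--Huber inequality \cite[Theorem~2.2]{Tsybakov}:
the two error probabilities of any test between distributions with Kullback--Leibler divergence $\kappa$ sum to at least $e^{-\kappa}/2$.

\begin{proposition}\label{prop.single}
Let $k=1$, $d=4$ and $\varepsilon,\delta\le1/8$. A learner that always returns an explainer of the form $A_r$,
and meets the guarantee of Theorem~\ref{thm.main} for $1$-rules, needs $\Omega(\ln(1/\delta)/\varepsilon^2)$ examples.
\end{proposition}

\begin{proof}
Let $f=z_3\oplus z_4$, with $(z_3,z_4)$ uniform. For an unknown sign $\theta$, obtain $z_1$ and $z_2$ by flipping this label independently
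with probabilities $1/4-\theta\varepsilon$ and $1/4+\theta\varepsilon$. Then $L^*=1/4-\varepsilon$.
A $1$-partition is trivial or splits on one feature.
Splitting on the noisier copy gives the error $2(\frac14+\varepsilon)(\frac34-\varepsilon)=2L^*(1-L^*)+2\varepsilon$,
and using neither copy gives the larger error $1/2$.
A successful learner thus identifies $\theta$. The divergence between the two laws of the sample is $\mathcal O(m\varepsilon^2)$, so $4\delta\ge e^{-\mathcal O(m\varepsilon^2)}$.
\end{proof}

Finally, consider the strongest possible benchmark,
$\mathrm{opt}=\E_{\vec x\sim\D}[\min_{|S|\le k}\epsilon_{f,\vec x}(S)]$.
Both the rate $1/\varepsilon$ and the logarithmic dependence on $d$ are lost against it.

\begin{proposition}\label{prop.pointwise}
An explainer with $\E[\err(A)]\le\mathrm{opt}+\varepsilon$, the expectation being over the learning process,
can be learned for all $f$ and $\D$ from $\mathcal O((2ed/k)^k/\varepsilon^2)$ examples.
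If $d\ge5(k+1)$ and $\varepsilon\le2^{-10}$, then $\Omega((d/(4k))^k/\varepsilon^2)$ examples are necessary, even when $f$ is known.
\end{proposition}

\begin{proof}
For each subcube $C$ of positive mass that fixes at most $k$ features, let $h_C$ and $\hat h_C$ be the true and empirical means of $y$ on $C$,
with $\hat h_C=0$ if $C$ contains no example.
Explain $\vec x$ by a subcube $C\ni\vec x$ maximizing $y(\vec x)\hat h_C$. The excess error at $\vec x$ is at most $\max_{C\ni\vec x}|\hat h_C-h_C|$.
The number $n_C$ of examples in $C$ is binomial, so $\E(\hat h_C-h_C)^2\le\E[2/(n_C+1)]\le2/(m\D(C))$.
By Jensen's inequality, the expected excess is at most
\[
\Bigl(\sum_C\D(C)\,\E(\hat h_C-h_C)^2\Bigr)^{1/2}\le\bigl(2(2ed/k)^k/m\bigr)^{1/2}.
\]

For the lower bound, let $b$ be the largest even integer with $(k+1)(b+1)\le d$. Then $b\ge4$ and $b\ge d/(4k)$.
Put $\eta=128\varepsilon\le1/8$. Attach an unknown sign $\theta_a$ to each address $a\in[b]^k$, and let $\chi(a)=(-1)^{a_1+\dots+a_k}$.
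Draw $a\in[b]^k$ and $\tau\in\{(1,1),(1,0),(0,1)\}$ independently and uniformly, and then a sign $y$ with mean
\[
\chi(a)\bigl(\tfrac12+\eta\theta_a(\tau_1-\tau_2)\bigr).
\]
The instance is built as follows. For $i<k$, block $i$ has $b$ features, with a single $1$ in position $a_i$.
Block $k$ has $b$ pairs of features; pair number $a_k$ equals $\tau$ and the others are zero.
A further $k+1$ features are uniform subject to their parity being $(1+y)/2$, and $f$ is this parity. Any remaining features are zero.
Any $k$ of the parity features are jointly independent of $(a,\tau,y)$, so they never affect the precision of an explanation.

Call an instance \emph{critical} if $\tau=(1,1)$ and $y=\chi(a)$. The masses of critical instances do not depend on $\theta$, and they sum to $1/4$.
For a critical $\vec x$, put $v(S)=1-2\epsilon_{f,\vec x}(S)$.
Exactly two sets of size at most $k$ contain a feature of value $1$ from every block.
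They have $v(S)=(1+\eta\theta_a)/2$ and $v(S)=(1-\eta\theta_a)/2$, according to which feature of the pair they use.

Any other set $S$ of size at most $k$ contains no feature of value $1$ in some number $j\ge1$ of blocks, and it has at most $j$ features in these blocks altogether.
In one of them, say block $i$, it therefore fixes at most one feature, and fixes it to $0$.
This lowers the weight of at most one value of $a_i$, so the conditional mean of $(-1)^{a_i}$ is at most $1/(b-1)\le1/3$ in absolute value.
The blocks remain independent given $\vec z_S=\vec x_S$. Hence $v(S)\le1/6+\eta\le(1-\eta)/2$.

At a critical instance, the best explanation thus reveals $\theta_a$, and every other one has excess error at least $\eta/2$.
Changing $\theta_a$ alone alters the law of the sample by a divergence of $\mathcal O(m\eta^2/b^k)$.
If $m$ is at most a small constant times $b^k/\eta^2$, this divergence is at most $\ln2$.
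For uniformly random $\theta$, the learner then misses the best explanation of each critical instance with probability at least $1/8$.
Its expected excess is at least $\frac14\cdot\frac18\cdot\frac\eta2=2\varepsilon$, so the guarantee fails for some $\theta$.
\end{proof}

\section{Conclusion}

When the best $k$-rule has loss $L^*$, the expected precision error that can be guaranteed is $2L^*(1-L^*)$.
For $d\ge2k$ and small $\varepsilon$ and $\delta$, coming within $\varepsilon$ of this value takes $\Theta((k\ln(2d/k)+\ln(1/\delta))/\varepsilon)$ examples.
The saving over agnostic classification comes from keeping two rules and using the known prediction to choose between them.
As in \cite{KLMT}, the guarantee is an average over instances and relies on an exact solver.
Our constants are large, and the method has not been tested experimentally.
It remains open whether Theorem~\ref{thm.random} holds for deterministic explainers, and whether the rate $1/\varepsilon$ extends to more than two labels.

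\end{document}
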